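# A lower bound and exact rates for a conjugate gradient projection method near scalar Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much the conjugate gradient term contributes to the MBCG method of Koorapetse and Kaelo for monotone equations. Suppose that the solution is interior to the feasible set and has Jacobian $aI$, where $a>0$ and $1/a$ is not a trial step. We prove that no direction satisfying the method's descent identity gives a smaller asymptotic error ratio than the plain residual direction. On two of the authors' test problems, with their parameters, we find the exact local ratio of MBCG. It is about $0.0639$ on finitely many lines, including the line used in their experiments, and about $0.8006$ from every other point near the solution. The loss can be arbitrarily large. For all parameter values and every $\varepsilon>0$, there are unconstrained symmetric positive definite systems of condition number below $1+\varepsilon$ on which the residual direction has asymptotic ratio below $\varepsilon$, while MBCG has asymptotic ratio above $1-\varepsilon$ unless the initial error is an eigenvector.

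**Keywords**

Nonlinear monotone equations, Projection method, Convergence rate, Lower bound.

**AMS Subject Classification**

65H10, 65K05, 90C56.

**Contents**

1. Introduction
2. Motivation and the algorithm
3. A lower bound for all conjugate parameters
4. Exact convergence rate
5. Test problems and linear systems
6. Conclusion

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $\Omega$ be closed and convex. We study the problem

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

The projection technique of Solodov and Svaiter [10], extended to constraints in [12], selects a trial point $z_k=x_k+\alpha_kd_k$. In the form used here, it then sets

$$x_{k+1}=P_\Omega[x_k-\xi_kF(z_k)],\qquad \xi_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{1.2}$$

Write $F_k=F(x_k)$. The MBCG method of Koorapetse and Kaelo [5] uses a conjugate gradient direction satisfying

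$$F_k^Td_k=-\|F_k\|^2. \tag{1.3}$$

Their paper gives a global convergence theorem, a linear rate theorem and favourable experiments. The later analyses known to us also give convergence guarantees. For example, Jin et al. [4] obtain rates for Anderson-accelerated projection methods, and Hamiss et al. [3] treat spectral variants without Lipschitz continuity. We know of no published result that determines the rate of MBCG or compares it with that of the residual direction $d_k=-F_k$.

We make this comparison through the ratios $Q_k=\|x_{k+1}-x^*\|/\|x_k-x^*\|$. The solution $x^*$ is interior to $\Omega$, and its Jacobian is equal or close to $aI$, where $1/a$ is not a trial step.

- At Jacobian $aI$, the residual direction is asymptotically optimal among all directions satisfying (1.3) (Theorem 3.4).
- For explicit ranges of $a$, MBCG moves away from this direction and approaches a larger, explicit ratio. This requires a homogeneity condition and an initial residual not parallel to the initial error (Theorem 4.4). It happens on two test problems of [5] (Section 5).
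- On linear systems the loss is unbounded, whatever the parameters of the method (Theorem 5.2).

The closest earlier observation we know is due to Powell [9]. On a planar quadratic, the Fletcher–Reeves method can preserve a bad angle between direction and gradient. In our setting the angle is initially zero, and the iteration drives it to a bad value. Obtaining rates from normalized dynamics goes back to Akaike [1], and the cone argument in Section 4 is a standard device of invariant manifold theory.

Section 2 recalls the method. Sections 3 and 4 prove the lower bound and the exact rate, Section 5 applies them, and Section 6 concludes.

## 2. Motivation and the algorithm

For $y\ne0$, let $N_y=I-yy^T/\|y\|^2$. Put $s_k=z_k-x_k$. The direction of [5], which builds on [2, 7, 8, 11], is

$$d_0=-F_0,\qquad d_{k+1}=-F_{k+1}+\beta_{k+1}N_{F_{k+1}}s_k. \tag{2.1}$$

With $s=s_k$ and $w=F(z_k)-F_k+rs$, its parameter is

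$$\beta_{k+1}=\max\{\lambda\beta^{DY}+(1-\lambda)\beta^{HS+},\ \beta^{LSCD}\}. \tag{2.2}$$

Using (1.3), the ingredients can be written as

$$\beta^{DY}=\frac{\|F_{k+1}\|^2}{d_k^Tw},\qquad \beta^{HS+}=\max\Big\{0,\frac{F_{k+1}^Tw}{d_k^Tw}\Big\},$$

$$\beta^{LSCD}=\frac{\max\{0,\min\{F_{k+1}^Tw,\|F_{k+1}\|^2\}\}}{\|F_k\|^2},\qquad \theta=c-\frac{F_{k+1}^Ts}{s^Tw},$$

$$\lambda=-\alpha_k\Big[\frac{s^Tw}{\|s\|^2}-\frac{\|w\|^2}{\theta\, s^Tw}-1\Big]+\Big(\frac1\theta-1\Big)\frac{w^TF_k}{\|F_k\|^2}. \tag{2.3}$$

Our results hold whether or not $\lambda$ is truncated to $[0,1]$.

**Algorithm 2.1 (MBCG [5]).** Choose $x_0\in\Omega$, $\sigma,\rho,r\in(0,1)$ and $c>0$. Until a solution is found, repeat the following steps.

1. Form $d_k$ by (2.1).
2. Let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ that passes the test of Li and Li [6],
$$-F(z_k)^Td_k\ge\sigma\alpha_k\|F(z_k)\|\|d_k\|^2. \tag{2.4}$$
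3. Form $x_{k+1}$ by (1.2).

Problems 1, 3, 5 and 6 of [5] have the form $F(x)=(\phi(x_1),\dots,\phi(x_n))^T$. Their feasible sets are invariant under permutations, and all the starting vectors have equal entries. In exact arithmetic, every iterate then has equal entries, so $N_{F_{k+1}}s_k=0$ and $d_k=-F_k$. Thus 48 of the 72 MBCG runs in Table 1 of [5] do not depend on (2.2). This leads us to ask what happens when the symmetry is broken.

## 3. A lower bound for all conjugate parameters

Translate the solution to $x^*=0$. Throughout, $a>0$ and $a\rho^i\ne1$ for all integers $i\ge0$. Let $\bar\alpha$ be the largest trial step with $a\bar\alpha<1$, and put

$$h=a\bar\alpha,\qquad q=1-h,\qquad Z(\tau)=q^2+h^2\tau^2,\qquad \Phi(\tau)=\sqrt{1+Z(\tau)-\frac{q^2}{Z(\tau)}}.$$

The function $\Phi$ increases from $\Phi(0)=q$. If $h(1+\tau^2)<1$, then $Z(\tau)<q$ and hence $\Phi(\tau)<1$.

Every direction satisfying (1.3) has the form $d_k=-F_k+\|F_k\|v_k$ with $v_k\perp F_k$. We write

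$$\tau_k=\|v_k\|,\qquad h_k=a\alpha_k,\qquad q_k=1-h_k,\qquad Z_k=q_k^2+h_k^2\tau_k^2.$$

**Assumption 3.1.** The map $F$ is continuous and monotone, $F(0)=0$, and the following hold for some $\delta>0$ and $R\in(0,\infty]$.

**(i)** The set $\Omega$ contains $\{x:\|x\|<R\}$, and
$$\|F(x)-F(y)-a(x-y)\|\le\delta\|x-y\|\qquad(\|x\|,\|y\|<3R).$$

**(ii)** For $p=1$ or $p=2$,
$$\|N_xF(tx)-t^pN_xF(x)\|\le\delta\|N_xF(x)\|\qquad(0<\|x\|<R,\ 0\le t\le2).$$

This section uses only (i). Constants in $O(\cdot)$ and smallness requirements on $\delta$ depend only on $a$, the parameters of the algorithm, and the number $\bar\tau$ introduced below. They do not depend on $n$, $F$, $R$ or $k$.

Replacing $F$ by $F(t\,\cdot)/t$ and dividing points and directions by $t$ preserves $\delta,\xi_k,\theta,\lambda,\beta_{k+1}$ and $v_k$. Once $\alpha_k$ is fixed, we may therefore normalize $\|x_k\|=1$.

**Lemma 3.2.** *Suppose Assumption 3.1(i) holds with $\delta$ small, $0<\|x_k\|<R$, and $d_k$ satisfies (1.3). Then $\alpha_k\le\bar\alpha$, $F(z_k)\ne0$, the projection $P_\Omega$ is inactive, and $0<Q_k\le1$. After normalization,*

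$$x_k^Tz_k=q_k+O(\delta),\qquad \|z_k\|^2=Z_k+O(\delta),\qquad a\xi_k=\frac{q_k}{Z_k}-1+O(\delta), \tag{3.1}$$

$$x_{k+1}=z_k+N_{z_k}x_k+O(\delta),\qquad Q_k^2=1+Z_k-\frac{q_k^2}{Z_k}+O(\delta). \tag{3.2}$$

*Proof.* Write $x,z,s$ for $x_k,z_k,s_k$. By (2.4) and monotonicity, $F(x+ts)^Ts\le0$ for $0\le t\le1$. As long as $\|ts\|\le2\|x\|$, part (i) gives

$$0\ge F_k^Ts+(a-\delta)t\|s\|^2,$$

so $\|ts\|\le\frac{a+\delta}{a-\delta}\|x\|<2\|x\|$. By continuity, these inequalities hold up to $t=1$. Hence $(a-\delta)\alpha_k(1+\tau_k^2)\le1$. For small $\delta$, this implies $\alpha_k\le\bar\alpha$ and $q^2\le Z_k=O(1)$.

Normalize $\|x\|=1$. Since $F_k=ax+O(\delta)$, identity (1.3) gives

$$x^Ts=-h_k+O(\delta),\qquad \|s\|^2=h_k^2(1+\tau_k^2)+O(\delta).$$

The first two formulas in (3.1) follow. Then $F(z)=az+O(\delta)\neq0$, which gives the third.

The point $x-\xi_kF(z)$ is the projection of $x$ onto the half-space $\{y:F(z)^T(y-z)\le0\}$, which contains $0$. It has norm at most $\|x\|$, so it lies in $\Omega$. By (3.1), it equals $z+N_zx+O(\delta)$. Taking norms gives (3.2) and $Q_k>0$. □

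Now fix $\bar\tau>0$ with $h(1+\bar\tau^2)<1$, and put

$$R_0=\frac{1-h(1+\bar\tau^2)}{2\sigma\sqrt{Z(\bar\tau)}}.$$

**Lemma 3.3.** *In the setting of Lemma 3.2, suppose $\tau_k\le\bar\tau$ and $\|x_k\|\le R_0$. Then $\alpha_k=\bar\alpha$ and $Q_k=\Phi(\tau_k)+O(\delta)$.*

*Proof.* The bound $\tau_k\le\bar\tau$ gives $\|\bar\alpha d_k\|<2\|x_k\|$, so the preceding computation of $\|z\|$ applies to the trial step $\bar\alpha$. After division by $\|F_k\|^2$, the test (2.4) for this step reads

$$1-h(1+\tau_k^2)+O(\delta)\ \ge\ \sigma h(1+\tau_k^2)\big(\sqrt{Z(\tau_k)}+O(\delta)\big)\|x_k\|. \tag{3.3}$$

It holds when $\|x_k\|\le R_0$. Lemma 3.2 excludes larger steps and gives $Q_k$. □

**Theorem 3.4.** *Let $F$ be continuous and monotone. Suppose it is continuously differentiable near a zero $x^*\in\operatorname{int}\Omega$, with $F'(x^*)=aI$. Use (1.2) and (2.4) with any directions satisfying (1.3). Every infinite run converging to $x^*$ satisfies*

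$$\liminf_{k\to\infty}Q_k\ge q,$$

*and $Q_k\to q$ if and only if $\tau_k\to0$. The choice $d_k=-F_k$ gives $Q_k\to q$ from every $x_0\ne x^*$ sufficiently near $x^*$.*

*Proof.* Along a convergent run, (i) eventually holds with $R=2\|x_k\|$ and $\delta=\delta_k\to0$. By (3.2),

$$Q_k^2\ge q_k^2+h_k^2\tau_k^2-O(\delta_k),\qquad q_k\ge q.$$

This proves the bound. If $Q_k\to q$, it also shows that $\alpha_k=\bar\alpha$ eventually and that $\tau_k\to0$. The converse follows from Lemma 3.3.

For $d_k=-F_k$ and a nearby start, Lemma 3.3 gives $Q_k=q+O(\delta)$, which is bounded below $1$. The run therefore converges, and $Q_k\to q$. □

## 4. Exact convergence rate

We now specialize to MBCG, for which $v_0=0$ and $v_{k+1}=\beta_{k+1}N_{F_{k+1}}s_k/\|F_{k+1}\|$. Define

$$K=\frac{a+r}{\bar\alpha},\qquad m=\frac{q-h}{Kq},\qquad f(\tau)=\frac{\tau}{K(1+\tau^2)}\Big|2-\frac{q}{Z(\tau)}\Big|.$$

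Note that $f(\tau)/\tau\to|m|$ as $\tau\to0^+$.

**Lemma 4.1.** *Suppose Assumption 3.1(i) holds with $\delta$ small, $0<\|x_k\|<R$ and $\tau_k\le\bar\tau$. Then $\beta_{k+1}$ is well defined and*

$$\beta_{k+1}=\frac{Q_k^2}{(a+r)(1+\tau_k^2)}+O(\delta). \tag{4.1}$$

*If also $\alpha_k=\bar\alpha$, then*

$$\tau_{k+1}=f(\tau_k)+O(\delta). \tag{4.2}$$

*Proof.* Normalize $\|x\|=1$. Then $\|s\|=O(\alpha_k)$ and $w=(a+r)s+O(\delta\|s\|)$.

Monotonicity gives $F_{k+1}^T(z-x_{k+1})\le F(z)^T(z-x_{k+1})=0$. By (3.2), $F_{k+1}^TF(z)=(1+O(\delta))\|F(z)\|^2$. Therefore

$$F_{k+1}^Ts\le-\xi_kF_{k+1}^TF(z)=(1+O(\delta))F(z)^Ts.$$

Moreover,

$$F(z)^Ts=-\alpha_k\|F_k\|^2\big(1-h_k(1+\tau_k^2)+O(\delta)\big),$$

and the last factor is bounded below by a positive constant. It follows that $F_{k+1}^Ts<0$ and $F_{k+1}^Tw<0$ for small $\delta$. Since $s^Tw>0$, we obtain $\theta>c$ and $\beta^{HS+}=\beta^{LSCD}=0$.

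Each of the quantities

$$\frac{s^Tw}{\|s\|^2},\qquad \frac{\|w\|^2}{s^Tw},\qquad -\frac{w^TF_k}{\alpha_k\|F_k\|^2}$$

equals $a+r+O(\delta)$. Their leading terms cancel in (2.3), leaving $\lambda=\alpha_k(1+O(\delta))$. Truncation to $[0,1]$ preserves this estimate. Hence $\beta_{k+1}=\lambda\beta^{DY}$, and (4.1) follows.

Now let $\alpha_k=\bar\alpha$. Since $N_sz=N_sx$, formula (3.1) gives

$$N_sx_{k+1}=(2-q/Z_k)N_sx+O(\delta).$$

Use the area identity $\|y\|\|N_ys\|=\|s\|\|N_sy\|$ for $y=x$ and $y=x_{k+1}$, together with $\|N_xs\|=h\tau_k+O(\delta)$. This yields

$$Q_k\|N_{F_{k+1}}s\|=|2-q/Z_k|\,h\tau_k+O(\delta).$$

Combining this with (4.1) and $\|F_{k+1}\|=aQ_k+O(\delta)$ proves (4.2). □

The error in (4.2) is too large to show that $\tau_k$ leaves a neighbourhood of zero. For that purpose we also follow the vector

$$b_k=\frac{N_{x_k}F_k}{a\|x_k\|},\qquad \|b_k\|\le\frac\delta a.$$

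**Lemma 4.2.** *Suppose Assumption 3.1 holds, $0<\|x_k\|<R$, and $\delta+\tau_k$ is small. Put $E_k=(\delta+\tau_k)(\tau_k+\|b_k\|)$. Then*

$$v_{k+1}=m_k\big(v_k-(1-q_k^p)b_k\big)+O(E_k),\qquad b_{k+1}=q_k^{p-1}b_k+O(E_k), \tag{4.3}$$

*where $m_k=\alpha_k(q_k-h_k)/((a+r)q_k)$. In particular, $m_k=m$ when $\alpha_k=\bar\alpha$.*

*Proof.* Normalize $\|x\|=1$, and put $N=N_x$ and $\epsilon=\delta+\tau_k$. By Lemma 3.2, each of $z$, $x_{k+1}$ and $F_{k+1}/a$ equals $q_kx+O(\epsilon)$. Also $s=-h_kx+O(\epsilon)$ and $a\xi_k=h_k/q_k+O(\epsilon)$.

We need two estimates for a vector $y=q_kx+O(\epsilon)$. Write $y=tx+Ny$. Applying (i) to $y$ and $tx$, and then (ii), gives

$$NF(y)/a=Ny+q_k^pb_k+O\big(\epsilon(\|Ny\|+\|b_k\|)\big). \tag{4.4}$$

If $y'=\gamma x+O(\epsilon)$ with $|\gamma|\le1$, then

$$N_yy'=Ny'-\frac{\gamma}{q_k}Ny+O\big(\epsilon(\|Ny\|+\|Ny'\|)\big). \tag{4.5}$$

Indeed, the vector $u=y'-(x^Ty'/x^Ty)y$ satisfies $Nu=u$ and $N_yu=N_yy'$, and $N_y=N+O(\epsilon)$.

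Let $\doteq$ denote equality up to $O(E_k)$. Since $v_k\perp F_k$, we have $Nv_k\doteq v_k$. Using (4.4), we obtain in turn

$$Nz=Ns\doteq h_k(v_k-b_k),$$

$$Nx_{k+1}\doteq-\frac{h_k}{q_k}(Ns+q_k^pb_k),\qquad NF_{k+1}/a\doteq Nx_{k+1}+q_k^pb_k.$$

Formula (4.5) with $y=x_{k+1}$ and $y'=F_{k+1}/a$ gives $N_{x_{k+1}}F_{k+1}/a\doteq q_k^pb_k$. Division by $\|x_{k+1}\|$ proves the formula for $b_{k+1}$.

Next take $y=F_{k+1}/a$ and $y'=s$. Since $q_k^2-h_k^2=q_k-h_k$,

$$N_{F_{k+1}}s\doteq Ns+\frac{h_k}{q_k}\,\frac{NF_{k+1}}a\doteq\frac{h_k(q_k-h_k)}{q_k^2}\big(v_k-(1-q_k^p)b_k\big).$$

By (4.1), $\beta_{k+1}/\|F_{k+1}\|=q_k/(a(a+r))+O(\epsilon)$. Multiplying proves the formula for $v_{k+1}$. □

We treat the following two ranges of $a$:

$$\textbf{(A)}\quad K>1,\quad 1<-m\le2+\tfrac12(K-K^{-1});\qquad\qquad \textbf{(B)}\quad m>1,\quad h\ge\tfrac13.$$

**Lemma 4.3.** *Under (A) or (B), there is $\bar\tau>0$ with $h(1+\bar\tau^2)<1$ such that $0<f<\bar\tau$ on $(0,\bar\tau]$. The map $f$ has exactly one fixed point $\tau_*$ in this interval, and its iterates converge to $\tau_*$ uniformly on compact subsets of the interval. Under (A), the corresponding radius satisfies $R_0>\sqrt{q/8}/\sigma$.*

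*Proof.* Put $y=\tau^2$, $M=|m|$, $\omega=h^2/q^2$ and $B=2\omega/K$. Then

$$f(\tau)=\frac{\tau\,|m+By|}{(1+y)(1+\omega y)}.$$

*Case (A).* The hypotheses imply $M<2K$. Take $\bar\tau=M/(2\sqrt\omega)$, so that $B\bar\tau^2=M^2/(2K)<M$. On $(0,\bar\tau]$ we then have

$$0<f(\tau)<\frac{M\tau}{1+\omega\tau^2}\le\bar\tau.$$

The inequality $B\bar\tau^2<M$ is equivalent to $2h^2\bar\tau^2<q(h-q)$. It gives $h\bar\tau^2<q/2$ and $Z(\bar\tau)<q/2$. These prove $h(1+\bar\tau^2)<1$ and the bound on $R_0$.

The ratio $f(\tau)/\tau$ decreases from $M>1$ to a value below $1$, so there is exactly one fixed point. Also, $\log f$ is concave in $\log\tau$.

Suppose $f$ interchanges two distinct points $t_1,t_2\in(0,\bar\tau]$. With $u=t_1t_2$, the equation $t_2=f(t_1)$ becomes

$$t_2^2+(\omega u^2+Bu)t_1^2=Mu-(1+\omega)u^2.$$

Subtracting the equation with the indices exchanged gives $\omega u^2+Bu=1$. Since $t_1^2+t_2^2>2u$, it follows that $\omega u<M-2$. But $\sqrt\omega=MK+1$, so

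$$1=\frac{2\omega u}{K}+\frac{(\omega u)^2}{\omega}<\frac{2(M-2)}K+\frac1{K^2}\le1.$$

This contradiction excludes cycles of length two.

*Case (B).* Here $h<q$ and $B/M=2h^2/(q(q-h))\ge1$. For $y\le q/h$, the factor $(M+By)/(1+y)$ is nondecreasing, and $\tau/(1+\omega\tau^2)$ is increasing. So $f$ is increasing there and has no cycle of length two.

At $y=q/h$ we have $f(\tau)/\tau=h/K<1$. The fixed point equation is a quadratic in $y$ with exactly one positive root, which is therefore below $q/h$. Take any $\bar\tau\in(\tau_*,\sqrt{q/h})$.

*Convergence.* In both cases, $f(\tau)>\tau$ below $\tau_*$ and $f(\tau)<\tau$ above it. The minimum of $f$ on a closed subinterval is attained at an endpoint. Thus, for small $l>0$, the map $f$ sends $J=[l,\bar\tau]$ into its interior.

The nested intervals $f^j(J)$ decrease to an interval $[t_-,t_+]$ that contains $\tau_*$ and is mapped onto itself. Suppose $t_-<\tau_*$. The endpoint property gives $f(t_+)=t_-$, so $t_+>\tau_*$. Some $t\in[t_-,\tau_*)$ then satisfies $f(t)=t_+$, whence $f(f(t))\le t$. Since $f(f(\tau))>\tau$ near zero, there is a cycle of length two, which is impossible.

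Hence $t_-=\tau_*$. Since $f(\tau)<\tau$ above $\tau_*$, also $t_+=\tau_*$. □

Under (A) or (B), we use this $\bar\tau$ and define

$$q_*=\Phi(\tau_*)\in(q,1).$$

**Theorem 4.4.** *Suppose (A) or (B) holds, and let $\eta>0$. There is $\delta_0>0$, independent of $n$, with the following property. Let Assumption 3.1 hold with $\delta\le\delta_0$, let $0<\|x_0\|<\min\{R,R_0\}$, and suppose $F(x_0)$ is not parallel to $x_0$. Then MBCG generates an infinite sequence converging to $0$, and*

$$\limsup_{k\to\infty}|Q_k-q_*|\le\eta.$$

*If also $F$ is continuously differentiable near $0$ and $F'(0)=aI$, then $Q_k\to q_*$.*

*Proof.* We have $\max_{[0,\bar\tau]}f<\bar\tau$. Lemmas 3.3 and 4.1 therefore show inductively that, for all $k$,

$$\tau_k\le\bar\tau,\qquad \alpha_k=\bar\alpha,\qquad 0<Q_k\le\Phi(\bar\tau)+O(\delta)<1.$$

In particular, the run is infinite and $x_k\to0$.

Put

$$\zeta=\frac{m(1-q^p)}{m-q^{p-1}}>0,\qquad \chi_k=v_k-\zeta b_k.$$

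When $\tau_k$ is small, (4.3) gives $\chi_{k+1}=m\chi_k+O(E_k)$. Consider the cone condition

$$\chi_k\ne0,\qquad \zeta\|b_k\|\le2\|\chi_k\|. \tag{4.6}$$

It holds at $k=0$, because $v_0=0$ and $b_0\ne0$. It implies $\tau_k+\|b_k\|=O(\|\chi_k\|)$.

Let $M'=(1+|m|)/2>1$. Choose $l>0$ small, and take $\delta\le l$. If (4.6) holds and $\tau_k\le l$, then $E_k=O(l\|\chi_k\|)$, so

$$\|\chi_{k+1}\|\ge M'\|\chi_k\|,\qquad \zeta\|b_{k+1}\|\le(2+O(l))\|\chi_k\|\le2M'\|\chi_k\|.$$

Thus (4.6) persists and $\|\chi_k\|$ grows geometrically while $\tau_k\le l$. Since $\chi_k$ is bounded, some $\tau_k$ lies in $J=[l,\bar\tau]$.

For small $l$, we have $f(J)\subset\operatorname{int}J$. After decreasing $\delta$, formula (4.2) keeps all later $\tau_k$ in $J$. As $f$ is Lipschitz on $J$, for each fixed $j$ and all large $k$,

$$|\tau_{k+j}-\tau_*|\le\max_J|f^j-\tau_*|+C_j\delta,$$

where $C_j$ is independent of $\delta$. By Lemma 4.3, the right side is arbitrarily small if we first choose $j$ large and then $\delta$ small. Lemma 3.3 now gives the first assertion.

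Under the last hypothesis, $\delta$ can be replaced by $\delta_k\to0$ in (4.2) and Lemma 3.3. Letting $k\to\infty$ and then $j\to\infty$ gives $\tau_k\to\tau_*$ and $Q_k\to q_*$. □

The threshold $|m|=1$ in (A) and (B) cannot be lowered.

**Proposition 4.5.** *Let $F$ be as in Theorem 3.4, and suppose $|m|<1$. Then MBCG has $Q_k\to q$ from every $x_0\ne x^*$ sufficiently near $x^*$.*

*Proof.* Choose $\bar\tau$ so small that $f(\tau)\le M'\tau$ on $[0,\bar\tau]$ for some $M'<1$. As above, $\tau_k\le\bar\tau$ for all $k$ and $x_k\to0$. Then $\tau_{k+1}\le M'\tau_k+O(\delta_k)$ gives $\tau_k\to0$, and Theorem 3.4 applies. □

## 5. Test problems and linear systems

For separable systems, we can classify all starting points near the solution.

**Corollary 5.1.** *Let $F(x)=(\phi(x_1),\dots,\phi(x_n))^T$, where $\phi$ is continuous and nondecreasing. Suppose $\phi$ is twice continuously differentiable near $t^*$, with*

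$$\phi(t^*)=0,\qquad \phi'(t^*)=a,\qquad \phi''(t^*)\ne0.$$

*Suppose $x^*=(t^*,\dots,t^*)^T\in\operatorname{int}\Omega$ and (A) or (B) holds. Then, for every $x_0\ne x^*$ in some ball about $x^*$, MBCG satisfies*

$$\lim_{k\to\infty}Q_k=\begin{cases}q,&\text{if the nonzero entries of }x_0-x^*\text{ are all equal},\\ q_*,&\text{otherwise}.\end{cases}$$

*Proof.* Take $t^*=0$. For any $\delta>0$, Assumption 3.1(i) holds on a small ball. The function $\psi(t)=\phi(t)/t$ extends to a continuously differentiable function near $0$, with $\psi'(0)=\phi''(0)/2\ne0$.

The matrix $W(t)=xF(tx)^T-F(tx)x^T$ has entries

$$t\,x_ix_j\big(\psi(tx_j)-\psi(tx_i)\big)=t^2x_ix_j(x_j-x_i)\big(\psi'(0)+o(1)\big)$$

as $x\to0$, uniformly in $i$, $j$ and $0\le t\le2$. On a small ball, therefore,

$$|W(t)_{ij}-t^2W(1)_{ij}|\le\delta|W(1)_{ij}|.$$

The Frobenius norm of $xy^T-yx^T$ is $\sqrt2\,\|x\|\|N_xy\|$. Hence (ii) holds with $p=2$.

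The same formula shows that $F(x)$ is parallel to $x$ exactly when the nonzero entries of $x$ are equal. Such points form $2^n-1$ lines, each mapped into itself by $F$. On these lines $d_k=-F_k$, and Theorem 3.4 applies. Elsewhere Theorem 4.4 applies. □

Problems 3 and 5 of [5] use $\phi(t)=t-\sin|t-1|$ and $\phi(t)=t-\sin(|t|-1)$. Their zeros are $\hat t$ and $-\hat t$, where $\hat t=\sin(1-\hat t)\approx0.489027$. In both problems the solution is interior, $|\phi''(t^*)|=\hat t$, and

$$a=1+\sqrt{1-\hat t^{\,2}}\approx1.872269.$$

The parameters in [5] are $\sigma=10^{-4}$, $\rho=0.5$, $r=0.01$ and $c=1$. They give $\bar\alpha=1/2$ and $K\approx3.76454$. Thus

$$-m\approx3.628,\qquad 2+\tfrac12(K-K^{-1})\approx3.749,$$

and (A) holds. Under (A), the number $Z_*=Z(\tau_*)$ is the positive root of

$$KZ(Z+h-q)=h^2(q-2Z).$$

Here $Z_*\approx0.011022$, which gives $q_*\approx0.8006$.

If either problem is rescaled to have $a=1/3$, then (B) holds whenever $r<1/6$. In that case

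$$f(\tau)=\frac{6\tau}{(1+3r)(4+\tau^2)},\qquad q=\frac23,\qquad q_*^2=1-2r-\frac{2r}{1+3r}.$$

So the shift $r$ in the definition of $w$ limits the speed, although every unit step is accepted.

Table 1 evaluates these formulas. Its last column is the asymptotic factor by which the conjugate gradient term multiplies the number of iterations.

**Table 1.** Local ratios for Problems 3 and 5 of [5], with the parameters of [5] and any $n\ge2$.

| Scaling | $\bar\alpha$ | $m$ | $q$ | $q_*$ | $\ln q/\ln q_*$ |
|---|---|---|---|---|---|
| As published | $1/2$ | $-3.628$ | $0.0639$ | $0.8006$ | $12.4$ |
| $a=1/3$ | $1$ | $1.456$ | $0.6667$ | $0.9801$ | $20.2$ |
| $a=8-2^{-7}$ | $1/8$ | $-15.96$ | $0.00098$ | $0.9672$ | $208$ |

Finally, we show that no choice of parameters bounds the loss. For linear systems, the starting point need not be near the solution.

**Theorem 5.2.** *Fix $\sigma,\rho,r\in(0,1)$ and $c>0$, and put $a=\rho^{-j}(1-4\rho^{4j})$. Then (A) holds for large integers $j$, and as $j\to\infty$,*

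$$q=\frac{4+o(1)}{a^4},\qquad q_*=1-\frac{2+o(1)}{a^2}.$$

*For each sufficiently large $j$ and each $\eta>0$, there is $\delta>0$ with the following property. Let $F(x)=Ax$ and $\Omega=\mathbb R^n$, where $\|A-aI\|\le\delta$. From every $x_0\ne0$ that is not an eigenvector of $A$, MBCG satisfies*

$$\limsup_{k\to\infty}|Q_k-q_*|\le\eta.$$

*From every $x_0\ne0$, the choice $d_k=-F_k$ satisfies $\limsup_k Q_k\le q+\eta$.*

*Proof.* For large $j$ we have

$$\bar\alpha=\rho^j,\qquad q=4\bar\alpha^4,\qquad K\sim\bar\alpha^{-2},\qquad -m\sim K/4,$$

so (A) holds. The fixed point equation is $q/Z_*=2+K(1+\tau_*^2)$, and $\tau_*^2<q/h\to0$. Hence

$$1-q_*^2=q^2/Z_*-Z_*\sim qK\sim4/a^2.$$

For $\delta<a$, Assumption 3.1 holds with $R=\infty$ and $p=1$. Fix $j$ so large that

$$\zeta=\frac{mh}{m-1}\ge\frac12,\qquad \frac1{K(1-\rho)}\le\frac18,\qquad \frac{2q}{\sigma h}<R_0.$$

The last inequality is available because $R_0>\sqrt{q/8}/\sigma$. Now take $\delta$ small.

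Consider the initial iterations, if any, with $\alpha_k<\bar\alpha$. They have $q_k\ge1-\rho$, and so $|m_k|\le1/8$. Initially,

$$b_k\ne0,\qquad \tau_k\le\|b_k\|/4. \tag{5.1}$$

Under (5.1) we have $\tau_k=O(\delta)$, and (4.3) gives

$$\tau_{k+1}\le\big(\tfrac5{32}+O(\delta)\big)\|b_k\|,\qquad \|b_{k+1}\|=(1+O(\delta))\|b_k\|.$$

Thus (5.1) persists through this phase.

Suppose the phase never ends. For every trial step $\alpha\le\bar\alpha$, the left side of (2.4) is at least $q\|F_k\|^2/2$, while the right side is $O(\alpha\|x_0\|\|F_k\|^2)$. So the steps $\alpha_k$ are bounded away from zero. The half-space projection and (2.4) give

$$\|x_{k+1}\|^2\le\|x_k\|^2-\sigma^2\|s_k\|^4,\qquad \|s_k\|\ge\alpha_k\|F_k\|.$$

Hence $x_k\to0$. Lemma 3.3 then gives $\alpha_k=\bar\alpha$, a contradiction.

Let $k$ be the first index with $\alpha_k=\bar\alpha$. By (3.3), $\sigma h\|x_k\|\le1+O(\delta)$. By (3.2),

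$$\|x_{k+1}\|\le\frac{q+O(\delta)}{\sigma h}<R_0,$$

so all later iterates have norm below $R_0$. Also, (5.1) and $\zeta\ge1/2$ imply (4.6). The proof of Theorem 4.4 now applies from index $k$ onward.

For $d_k=-F_k$, the same step bound gives $x_k\to0$. Lemma 3.3 then gives $Q_k=q+O(\delta)$ for all large $k$. □

Taking $A=\operatorname{diag}(a,a+\delta)$, with $j$ large and then $\eta$ and $\delta$ small, gives the systems announced in the abstract. The only exceptional starting points lie on the two axes.

The rate theorem of [5] assumes $\mu\operatorname{dist}(x,\Omega^*)\le\|F(x)\|^2$, where $\Omega^*$ is the solution set. A Lipschitz map cannot satisfy this near an isolated zero, so our examples lie outside that theorem. They do satisfy the usual error bound, with $\|F(x)\|$ unsquared, and they limit any extension of the theorem to that setting.

## 6. Conclusion

At an interior solution with Jacobian $aI$, where $1/a$ is not a trial step, no choice of the parameter in (2.1) improves the asymptotic ratio of the residual direction. The MBCG choice can be much worse. On two of its original test problems, it needs asymptotically about twelve times as many iterations from every nearby point outside finitely many lines. On almost perfectly conditioned linear systems, the factor is unbounded. Experiments that use constant starting vectors on systems with identical separable components cannot detect this behaviour in exact arithmetic. We have not determined the rate at boundary solutions, or for $|m|\ge1$ outside (A) and (B).
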